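# Two-Bus Lower Bounds for Smoothed Security-Constrained AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far smoothing can simplify security-constrained AC optimal power flow (SC-ACOPF). Gholami, Sun, Zhang and Sun replace the saturating response of the generators by a softplus approximation of width $\epsilon$, and then search for a stationary point. Let $\omega$ be the largest operating range of a generator divided by $\epsilon$. We show that the smoothed model on two buses and one line, with equal participation factors, simulates every box-constrained quadratic program to any prescribed precision. Under the Exponential Time Hypothesis, it therefore cannot be solved globally to inverse-polynomial additive accuracy in time $2^{o(\omega/\log\omega)}$ times a polynomial. Conversely, on any fixed number of buses, with polynomially bounded data, we reach this accuracy in time whose exponent is linear in $\omega$ up to logarithmic factors. We also show that finding a high-precision stationary dispatch, with recourse solved optimally, is CLS-hard on two buses. Without smoothing, minimizing the objective is strongly NP-hard on two buses, and deciding whether a penalty-free dispatch exists is strongly NP-hard on three.

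## 1 Introduction

We study the complexity of SC-ACOPF when generators respond to a contingency proportionally until they reach their limits. Gholami et al. (2022) approximate this disjunctive response by softplus functions of width $\epsilon$. They prove that the approximation error vanishes with $\epsilon$. Under descent assumptions, they also prove that a two-level ADMM finds a $\delta$-stationary solution in $O(\delta^{-4})$ iterations. The price they identify for a small $\epsilon$ is numerical, namely a second derivative of order $1/\epsilon$. We determine the price in running time when a globally near-optimal dispatch is required on a fixed network. We first review the related work and then list our results.

### 1.1 Literature Review

The known hardness results for ACOPF come from the network. Feasibility is strongly NP-hard on general graphs (Bienstock and Verma 2019) and NP-hard on trees (Lehmann et al. 2016). Both reductions use a growing number of buses and the nonlinearity of the flow equations. Small networks can have several local optima (Bukhsh et al. 2013). Still, on networks of bounded treewidth, ACOPF can be approximated in time polynomial in the size and the inverse tolerance (Bienstock and Muñoz 2018).

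The disjunctive response is part of the model of the ARPA-E Grid Optimization Competition (Aravena et al. 2022). It has been handled by mixed-integer decomposition (Velloso et al. 2019), by nonconvex relaxation (Petra and Aravena 2021), and, in Gholami et al. (2022), by the smoothing function of Chen and Mangasarian (1996). Recent work on smoothing bounds the cost of reaching stationarity (Wang et al. 2026) or studies the choice of $\epsilon$ experimentally (Mhanna et al. 2026). We know of no earlier strong hardness result for this model on a fixed network, and of no bound on its global complexity in terms of $\epsilon$.

We borrow two techniques. Fearnley et al. (2024), following Babichenko and Rubinstein (2021), enforce the gates of a linear circuit by squared residuals and give the output a small weight. We do the same, and our task is to make generator outages produce these terms. Our algorithm combines dynamic programming over rounded sums (Ibarra and Kim 1975) with matching of low-order coefficients, in the spirit of Daskalakis and Papadimitriou (2015).

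### 1.2 Contributions

Let $\omega$ be as in the abstract. Let $M$ bound the input length, the scale of the data and the inverse accuracy, as defined in Section 2.

- We embed every box-constrained quadratic program in a smoothed two-bus instance. Both near-optimal and nearly stationary dispatches can be decoded (Theorem 4).
- Under the Exponential Time Hypothesis (ETH), we rule out global solution in time $2^{o(\omega/\log\omega)}M^{O(1)}$. We also prove CLS-hardness of high-precision stationarity under optimal recourse, and exhibit $2^{\Omega(\omega/\log\omega)}$ local minimizers (Corollary 5).
- We solve the smoothed model on a bus set $\mathcal I$ globally in time $\exp(O(|\mathcal I|(\omega+\log M)\log^3M))$ (Theorem 6). For a fixed number of buses, the exponent in the lower bound is therefore tight up to logarithmic factors.
- For the unsmoothed model, we prove strong NP-hardness of optimization on two buses and of the existence of a penalty-free dispatch on three (Theorem 7).

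Section 2 states the model, and Section 3 explains the mechanism shared by the constructions. Section 4 treats the smoothed model, Section 5 gives the algorithm, and Section 6 treats the disjunctive model. Section 7 concludes. The proofs are in Appendix A.

## 2 The SC-ACOPF Model with Smoothed Response

An instance has buses $\mathcal I$, branches, generators $\mathcal G$ and contingencies $\mathcal K$. Each contingency removes one generator or branch, and state $0$ is the base case. The *dispatch* $p$ consists of the base-case outputs $p_g\in[\underline p_g,\bar p_g]$, which have convex increasing piecewise linear costs $c_g$.

Each state $k$ has voltages $v_{ik}\in[\underline v_i,\bar v_i]$, angles $\theta_{ik}$ and reactive outputs $q_{gk}\in[\underline q_g,\bar q_g]$. With $\theta=\theta_i-\theta_j$, a line $e=ij$ draws from bus $i$ the powers
$$
\begin{aligned}
p_e&=g_ev_i^2-(g_e\cos\theta+b_e\sin\theta)v_iv_j,\\
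q_e&=-(b_e+b_e^{CH}/2)v_i^2+(b_e\cos\theta-g_e\sin\theta)v_iv_j .
\end{aligned}
$$
Its overload is the larger, over its two ends, of $\max\{0,\sqrt{p_e^2+q_e^2}-R_{ek}v_i\}$. Transformer flows are also linear combinations of $v_i^2$, $v_iv_j\cos\theta$ and $v_iv_j\sin\theta$, and their ratings omit the factor $v_i$. The *penalty* of a state is a sum of convex increasing piecewise linear functions of the overloads and of the absolute active and reactive mismatches at the buses.

Two rules couple a contingency $k$ to the base case. First, a surviving generator at bus $i$ has $q_{gk}=\bar q_g$ if $v_{ik}<v_{i0}$, and $q_{gk}=\underline q_g$ if $v_{ik}>v_{i0}$. Second, its active output is $\psi_g(p_g+\alpha_g\Delta_k)$, where $\alpha_g\ge0$ is given and $\Delta_k\in\mathbb R$ is a variable. Here
$$
\psi_g(z)=\underline p_g+F_\epsilon\big(w_g-F_\epsilon(\bar p_g-z)\big),\qquad w_g=\bar p_g-\underline p_g, \tag{2.1}
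$$
with $F_\epsilon(s)=\epsilon\ln(1+e^{s/\epsilon})$ and $F_0(s)=\max\{s,0\}$.

For $\epsilon=0$, the function $\psi_g$ is the projection onto $[\underline p_g,\bar p_g]$. For $\epsilon>0$, it is approximation (4.3) of Gholami et al. (2022). We let it replace the post-contingency active power bounds as well; Section 4.3 shows that our lower bounds are unaffected if those bounds are kept. With $w_g'=F_\epsilon(w_g)\in[w_g,w_g+\epsilon]$, direct expansion gives
$$
\psi_g(z)=\underline p_g+w_g'+F_\epsilon(\bar p_g-z-w_g')-F_\epsilon(\bar p_g-z). \tag{2.2}
$$
In particular, $\psi_g$ is nondecreasing and $1$-Lipschitz.

The objective is the generation cost, plus the base-case penalty, plus the average contingency penalty. Let $J(p)$ be its infimum over all variables other than $p$. A dispatch is *$\delta$-optimal* if $J(p)\le\inf J+\delta$.

For $\epsilon>0$, put $\omega=\max_gw_g/\epsilon$. Let $M\ge2$ bound the input length, the absolute values of all data, $1/\delta$, and the reciprocals of $\epsilon$ and of the $\alpha_g$ when they are nonzero.

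All our hard instances are of the following simple kind.

**Definition 1.** An instance is *plain* if:

- its branches are lossless lines without charging;
- all voltage magnitudes are fixed at $1$;
- there is no reactive load, and the reactive limits never bind;
- the loads are the same in all states;
- every $\alpha_g$ equals $1$, and every penalty function is the identity.

In a plain instance the states are coupled only through $p$. If $Q_k(p)$ denotes the infimum of the penalty in state $k$, then
$$
J(p)=\sum_gc_g(p_g)+Q_0(p)+\Phi(p),\qquad \Phi=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}Q_k .
$$
Each $Q_k$ is defined on $\mathbb R^{\mathcal G}$ and is $1$-Lipschitz in each coordinate. We extend the costs linearly beyond their domains.

**Definition 2.** A point of a box is *$\delta$-stationary* for a Lipschitz function if some Clarke subgradient, plus some vector in the normal cone of the box, has $\ell_\infty$-norm at most $\delta$.

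## 3 Overall Structure of the Constructions

A generator with headroom $t$ raises its output by about $\min\{t,\Delta\}$. Take $n$ generators, called *carriers*, with increasing and well-separated headrooms. Perturb their dispatch by a small multiple of $x\in\mathbb R^n$.

Suppose an outage drives $\Delta$ between the headrooms of carriers $j-1$ and $j$. The first $j-1$ carriers saturate, so their perturbations disappear. The contingency then depends on $x$ only through the suffix sum
$$S_j(x)=x_j+\dots+x_n,$$
or through $S_j-x_k$ if the lost generator is a carrier $k\ge j$. We can choose $j$ freely by choosing the size of the lost generator.

A further generator, called a *marker*, saturates near this value of $\Delta$. It makes the line flow a convex or a concave function of the suffix sum, depending on its bus.

These few linear forms suffice to compute. Call $u=(x_1,\dots,x_m)$ the *inputs*. A *test* is a signed sum of at most three inputs.

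**Lemma 1.** Given tests $z_1,\dots,z_T$, one can construct in polynomial time an integer $n$ with $m+T<n\le m+9T+1$, indices $j(k)\le k$ for $m<k<n$, and suffix sums $Z_1,\dots,Z_T$ with the following properties. Put
$$
r_0=S_1,\qquad r_k=S_{j(k)}-x_k\quad(m<k<n),\qquad \rho(x)=\max_k|r_k(x)| .
$$
For each $u$ there is exactly one vector $X(u)$ with inputs $u$ and $\rho=0$. The map $X$ is linear, and $\|X(u)\|_\infty\le6\|u\|_1$. Every $x\in\mathbb R^n$ with inputs $u$ satisfies
$$
\|x-X(u)\|_\infty\le16\rho(x),\qquad |Z_e(x)-z_e(u)|\le15\rho(x).
$$

The proof is in Section A.1. We will keep $x$ in the box $\mathcal B=[0,1]^m\times[-7m,7m]^{n-m}$, which contains $X([0,1]^m)$.

## 4 Lower Bounds for the Smoothed Model

After scaling and dropping a constant, every quadratic polynomial has the form
$$
\varphi(u)=\frac12\sum_{e=1}^Ta_ez_e(u)^2+\sum_{i=1}^ml_iu_i,\qquad |a_e|,|l_i|\le1,\quad T\ge1, \tag{4.1}
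$$
with tests of the forms $u_i$ and $u_i-u_j$. Here $T$ is at most $m$ plus the number of mixed monomials. We apply Lemma 1 to these tests.

### 4.1 The Two-Bus Instance

Fix a rational tolerance $\tau\in(0,1)$, and let $\epsilon=1$ and $F=F_1$. Let $\gamma$ be the largest power of $1/2$ not exceeding $\tau n^{-C}$, where $C$ is a sufficiently large absolute constant. Set
$$\xi=\gamma^2,\qquad \eta=\gamma^4,\qquad L=24+4\lceil\ln(1/\eta)\rceil .$$
The notation $O^*(\cdot)$ hides a fixed polynomial in $n$ that does not depend on $C$ or $\tau$.

**Generators.** The buses are $A$ and $B$. Each generator has a nominal output $\hat p_g$, a deviation $y_g=p_g-\hat p_g$, and a *target interval* for $y_g$. A generator in position $\nu$ has nominal headroom $t_g=(3n+3+\nu)L$.

| Generator | Bus | Position | Target interval |
|---|---|---|---|
| swing | $A$ | $1$ | $[-1,1]$ |
| marker $A_j$, $1\le j\le n$ | $A$ | $3j-1$ | $\{0\}$ |
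| marker $B_j$, $1\le j\le n$ | $B$ | $3j$ | $\{0\}$ |
| carrier $j$, $1\le j\le n$ | $A$ | $3j+1$ | $\xi$ times the $j$th side of $\mathcal B$ |
| probe $e$, $0\le e\le T$ | $A$ | $3n+2$ | $\{0\}$ |
| reserve | $B$ | $3n+2$ | $\{0\}$ |

We set $\bar p_g=\hat p_g+t_g$, and let $\underline p_g-\hat p_g$ be the left end of the target interval. The *target box* is the set of dispatches with every $y_g$ in its target interval. For carriers we write $x_j=y_j/\xi$. In the target box, their deviations have total absolute value at most $7mn\xi\le1/2$.

**Contingencies.** Every generator outage is a contingency, and we identify it with the lost generator. The following outages are *active*, and each is assigned a marker $\mu$:

- carrier $k$, for $m<k<n$, is assigned $A_{j(k)}$;
- probe $0$ is assigned $A_1$;
- probe $e\ge1$, where $Z_e=S_j$, is assigned $A_j$ if $a_e\ge0$ and $B_j$ otherwise.

All other outages are *idle*.

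For active $k$, let $U_k$ be the set of surviving generators with headroom greater than $t_\mu$. For idle $k$, let it contain all survivors. Put $N_k=|U_k|$, and let $N_k^B$ count the members at $B$. For outages at $A$, the reserve and the probes ensure that $1\le N_k^B\le N_k-1$. For active $k$, let $\ell_k(x)$ be the sum of $x_j$ over the carriers in $U_k$. In the three cases above, $\ell_k$ equals $r_k$, $r_0$ and $Z_e$, respectively.

Let $\chi_k=1$ if the marker is at $B$, and $\chi_k=0$ otherwise. Define
$$
\kappa_k(s)=\frac{(N_k^B-\chi_kN_k)F''(s)}{(N_k+F'(s))^3}. \tag{4.2}
$$
This is positive for a marker at $A$ and negative for a marker at $B$. Moreover, $|\kappa_k(0)|\ge1/(4|\mathcal G|^3)\ge\gamma$ and $|\kappa_k(-L/4)|\le\eta$. For probe $e\ge1$, bisection therefore finds $s_k\in[-L/4,0]$ with $|\kappa_k(s_k)-\gamma a_e|\le2\eta$. For the other active outages, put $s_k=0$.

Let $\hat\Delta_k=t_\mu-s_k$ for active $k$, and $\hat\Delta_k=L$ for idle $k$. Set
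$$
\hat p_k=\sum_{g\ne k,\mu}\min\{t_g,\hat\Delta_k\}+t_\mu-F(s_k),\qquad
\pi_k=\frac{N_k^B+\chi_kF'(s_k)}{N_k+F'(s_k)}. \tag{4.3}
$$
For idle $k$, the terms involving $\mu$ or $s_k$ are omitted. We round each $\hat p_k$ to a multiple of $\eta$.

**Network and costs.** The only load is $D=\sum_g\hat p_g$, at bus $A$. The line has susceptance $-Y$, where $Y=\lceil D^2/\eta\rceil$. Its rating in every state is $R=3+\sum_{g\text{ at }B}\hat p_g$. The reactive limits are $\pm5Y$.

Every cost has slope $3|\mathcal G|$ to the right of the target interval. For the swing and the carriers, the slope on the target interval is
$$
\lambda_g=\frac12+\frac1{|\mathcal K|}\Big(\xi\gamma l_g+\sum_{k\text{ at }A:\ g\in U_k}\pi_k\Big), \tag{4.4}
$$
rounded to a multiple of $\eta$. Here $l_g=0$ except for the first $m$ carriers. Since $\lambda_g\in[1/4,2]$, the costs are convex and increasing.

### 4.2 The Contingency Penalties

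An angle difference $\theta$ gives active flow $Y\sin\theta$ and apparent flow $2Y|\sin(\theta/2)|$. The least apparent flow that carries an active flow $f\in[0,Y]$ is thus $h(f)=2Y\sin(\frac12\arcsin(f/Y))$.

For an outage $k$, let $f_k(p)$ be the total output at $B$ at the value of $\Delta$ for which total generation equals $D$.

**Lemma 2.** If $\|y\|_1<2$, then $Q_0(p)=|\sum_gy_g|$. Moreover, $Q_k(p)=0$ for outages at $B$, and $Q_k(p)=h(f_k(p))-R$ for outages at $A$. In particular, $\Phi$ is smooth on a neighborhood of the target box.

The slopes (4.4) cancel the linear part of $\Phi$. What remains is governed by
$$
H(x)=\frac12\sum_k\kappa_k(0)\,r_k(x)^2+\gamma\Big(\frac12\sum_ea_eZ_e(x)^2+\sum_{i\le m}l_ix_i\Big).
$$
The first sum runs over the residuals of Lemma 1, each weighted by the outage that reads it.

**Lemma 3.** On the target box, for the swing and for every carrier,
$$
\lambda_g+\frac{\partial\Phi}{\partial p_g}=\frac12+\frac{\xi}{|\mathcal K|}\big(\partial_gH(x)+O^*(\gamma^2)\big),
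$$
where $\partial_gH=0$ for the swing.

The proofs are in Sections A.2 and A.3.

### 4.3 Simulation of Quadratic Programs

We decode a dispatch by $u_i(p)=\min\{1,y_i/\xi\}$ for $i\le m$.

**Theorem 4.** Given rational $\varphi$ of the form (4.1) and $\tau\in(0,1)$, the plain two-bus instance above is constructed in time polynomial in their encoding lengths. It has $O(n)$ generators and $\omega=O(n\log(n/\tau))$. Its data are ratios of integers bounded by $(n/\tau)^{O(1)}$. With $\sigma=\gamma^5/|\mathcal K|$ and $\delta=\gamma^4/|\mathcal K|$, the following hold.

(a) For every $u\in[0,1]^m$,
$$\Big|\min_{p:\,u(p)=u}J(p)-J(\hat p)-\sigma\varphi(u)\Big|\le\sigma\tau .$$

(b) If $p$ is $\delta$-stationary for $J$, then $u(p)$ is $\tau$-stationary for $\varphi$ on $[0,1]^m$.

The proof is in Section A.4. To draw consequences, we use two known results.

- Under ETH, the independence number of a graph $(V,E)$ cannot be computed in time $2^{o(|V|+|E|)}$ (Impagliazzo et al. 2001; Cygan et al. 2015, Chapter 14).
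- Finding a $\tau$-stationary point of a quadratic polynomial on $[0,1]^m$, with $\tau$ written in binary, is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al. 2024).

**Corollary 5.** Consider smoothed plain two-bus instances whose contingencies are exactly the generator outages.

(a) Under ETH, no algorithm finds a $\delta$-optimal dispatch in time $2^{o(\omega/\log\omega)}M^{O(1)}$. The same holds for time $\exp((1+\omega)^{1-c}\log^{O(1)}M)$, for any constant $c>0$.

(b) Finding a $\delta$-stationary point of $J$, with $\delta$ written in binary, is CLS-hard.

(c) There are instances with arbitrarily large $\omega$ for which $J$ has $2^{\Omega(\omega/\log\omega)}$ local minimizers.

The proof is in Section A.5. Part (b) concerns $J$, in which recourse is optimal. The stationarity notion of Gholami et al. (2022) also accepts recourse that is merely stationary, and we do not claim hardness for that notion.

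Our normalizations do not affect these conclusions.

*The width and the penalty function.* Scaling all powers, $Y$ and $\epsilon$ together preserves $\omega$, so $\epsilon=1$ is only a choice of units. To use the three-piece penalty of Gholami et al. (2022), scale down until its first piece covers twice the total capacity, and multiply the costs by its first slope. Setting $\theta=0$ gives total mismatch below twice the capacity. By convexity, the later pieces therefore leave every $Q_k$ unchanged.

*The post-contingency bounds.* With $\epsilon=1$, keeping these bounds adds exactly the constraints $\Delta_k\le\bar p_g-p_g+\ln(e^{w_g}-1)$. For $\|y\|_1<2$, the right side is at least $(6n+8)L-3$, which exceeds every balancing value of $\Delta_k$ in Section A.2. So Lemma 2 is unchanged. By shifting $\Delta_k$, one sees that each $Q_k$ is now $(|\mathcal G|+1)$-Lipschitz in each coordinate. The slope $3|\mathcal G|$ still dominates, which is all that Section A.4 needs outside the target box.

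## 5 A Nearly Matching Algorithm

The hard instances have roughly $\omega$ generators. One might expect harder instances with many more generators at the same $\omega$. The next result excludes this, up to logarithmic factors in the exponent. It allows losses, variable voltages, reactive switching, unequal participation factors and branch outages.

**Theorem 6.** For every instance of Section 2 with $\epsilon>0$, a $\delta$-optimal dispatch can be computed in time
$$\exp\big(O(|\mathcal I|(\omega+\log M)\log^3M)\big).$$

The reason is that softplus is analytic in a strip of width proportional to $\epsilon$. The response of a generator is therefore described by a short vector of polynomial coefficients, which we call its *signature*. Signatures add over generators. Once their total is fixed, the objective separates.

**Algorithm 1: Global solution of the smoothed model**

1. Place the dispatch, the voltages, the angles and the $\Delta_k$ on grids.
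2. Compute the signature of each generator at each grid value of its dispatch.
3. For each base-case voltage vector and each total signature, minimize the separable objective by dynamic programming.
4. Return the best dispatch found.

The details are in Section A.6. In particular, for fixed $|\mathcal I|$ and $\omega$, the running time is quasi-polynomial in $M$.

## 6 Lower Bounds for the Disjunctive Model

Without smoothing, no quasi-polynomial bound holds on two buses unless NP has quasi-polynomial algorithms.

**Theorem 7.** For plain instances with $\epsilon=0$, the following problems are NP-hard, even if all numbers are ratios of integers bounded by a polynomial in $|\mathcal G|$.

(a) Given $\delta$ and a two-bus instance whose contingencies are exactly the generator outages, find a $\delta$-optimal dispatch.

(b) Given a three-bus instance, decide whether some dispatch has zero penalty in every state. Here the contingencies are a subset of the generator outages, and each line has one base-case rating and one contingency rating.

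The proof is in Section A.7. The number of buses in (a) is the least possible. On one bus, the contingency penalties of a plain instance are constant, so $J$ is convex and piecewise linear.

Part (a) also limits other smoothings. If the projection is replaced by any function within $\epsilon$ of it, then $J$ changes by at most $|\mathcal G|\epsilon$ on plain instances. Unless $\mathrm P=\mathrm{NP}$, no such family of approximations can be solved globally in time polynomial in $M$, even on two buses and even though $M\ge1/\epsilon$.

## 7 Conclusion

The active power response alone makes SC-ACOPF hard, on a network with a single line and nearly linear flow equations. For a fixed number of buses, softplus smoothing reduces the global complexity to an exponential in $\omega$, up to logarithmic factors in the exponent. Under ETH, no algorithm does substantially better. These are worst-case statements at inverse-polynomial or finer accuracy, so they do not conflict with the performance observed on industrial data. We have not determined whether the product $|\mathcal I|\,\omega$ in Theorem 6 is necessary when both factors grow.

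## Appendix A: Proofs

### A.1 Proof of Lemma 1

The definitions are equivalent to
$$
\begin{aligned}
S_1&=r_0,\\
S_{i+1}&=S_i-u_i&&(i\le m),\\
S_{k+1}&=S_k-S_{j(k)}+r_k&&(m<k<n).
\end{aligned}
$$
Since $j(k)\le k$, the pair $(u,r)$ determines $x$ linearly and uniquely. Regard $S_k$ as an accumulator. When $r=0$, step $k$ subtracts an earlier value, and the choice $j(k)=k$ resets the accumulator to zero.

Since $u_i=S_i-S_{i+1}$, each test equals $\sum_{j\in P}S_j-\sum_{j\in P'}S_j$ for two lists $P,P'$ of at most three indices in $\{1,\dots,m+1\}$. We give the test a block of at most nine consecutive steps:

1. Reset, and subtract $S_j$ for each $j\in P$. Let $S_{k'}$ be the result.
2. Reset, subtract $S_{k'}$, and subtract $S_j$ for each $j\in P'$. Let $Z_e$ be the result.

Let $n-1$ be the index of the last step of the last block. If $r=0$, then $Z_e=z_e(u)$, and $|S_j|\le6\|u\|_1$ for every $j$.

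Now let $u=0$. Then $|S_j|\le\rho$ for $j\le m+1$. A reset leaves a value of size at most $\rho$, and each subtraction indexed by $P$ or $P'$ adds at most $2\rho$. Hence $|S_{k'}|\le7\rho$, and every value in the block is at most $\rho+8\rho+6\rho=15\rho$ in size.

The stated bounds follow by linearity, since $x_k=S_{j(k)}-r_k$ for $m<k<n$ and $x_n=S_n$. ∎

### A.2 Proof of Lemma 2

**1. The line.** With $\sin\theta=f/Y$, we have $h'(f)=\cos(\theta/2)/\cos\theta$. On $[0,D]$, this lies in $[1,1+(f/Y)^2]$. Hence
$$0\le h(f)-f\le\eta,\qquad 0\le h'(f)-1\le\eta\qquad(0\le f\le D). \tag{A.1}$$

In the base case, the two mismatches add up to at least $|\sum_gy_g|$. This is attained by sending all output of $B$ to $A$. That output lies in $[0,R-1]$, so it causes no overload.

**2. The response near $\hat\Delta_k$.** Let $|\Delta-\hat\Delta_k|\le3$. For every survivor, $p_g+\Delta$ exceeds $\underline p_g$ by at least $L/2$. Except for the marker, it is also at distance at least $L/2$ from $\bar p_g$. By (2.2),
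$$
\psi_g(p_g+\Delta)-\hat p_g=
\begin{cases}
y_g+\Delta,&g\in U_k,\\
t_\mu-F(t_\mu-y_\mu-\Delta),&g=\mu,\\
t_g,&\text{otherwise},
\end{cases} \tag{A.2}
$$
up to $O(\eta)$ in both value and first derivative. By (4.3), total generation minus $D$ equals
$$
\sum_{g\in U_k}y_g+N_k(\Delta-\hat\Delta_k)+F(s_k)-F(t_\mu-y_\mu-\Delta)+O^*(\eta). \tag{A.3}
$$
The two terms in $F$ are absent for idle $k$. Since $N_k\ge2$ and $\|y\|_1<2$, there is a unique balancing value $\Delta^\circ$, and $|\Delta^\circ-\hat\Delta_k|<2$. The implicit function theorem shows that it is smooth in $p$.

Let $P_A(\Delta)$ and $P_B(\Delta)$ be the total outputs at the two buses. For an outage at $B$,
$$0\le P_B(\Delta^\circ)=D-P_A(\Delta^\circ)\le D-\sum_{g\text{ at }A}\underline p_g\le R-\tfrac32 .$$
Thus $Q_k=0$.

**3. Balancing is optimal for an outage at $A$.** Put $f^\circ=P_B(\Delta^\circ)$. By (A.2), $R<f^\circ\le D$. So the balanced solution has penalty $h(f^\circ)-R$. Any solution with response $\Delta$ and flow $f$ from $B$ to $A$ has penalty at least
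$$|P_B(\Delta)-f|+|P_A(\Delta)+f-D|+h(|f|)-R .$$
If $f\ge f^\circ$, this is no improvement. So let $f=f^\circ-d$ with $d>0$. By (A.1),
$$h(|f|)\ge h(f^\circ)-d-\eta\min\{1,d\}.$$
This also holds for $f<0$, because the right side is then negative.

Both $P_A$ and $P_B$ are nondecreasing. The two mismatches therefore add up to $d+a+|a'-d|$, where $a$ and $a'$ are $|P_A(\Delta)-P_A(\Delta^\circ)|$ and $|P_B(\Delta)-P_B(\Delta^\circ)|$ in some order.

Since $U_k$ meets both buses, $P_A$ and $P_B$ have slopes in $[1/2,|\mathcal G|]$ within distance $1$ of $\Delta^\circ$. If $|\Delta-\Delta^\circ|\ge1$, then $a\ge1/2$. Otherwise $a\ge a'/(2|\mathcal G|)$, so that $a+|a'-d|\ge d/(2|\mathcal G|)$. In both cases the mismatches add up to at least $d+\eta\min\{1,d\}$. The balanced solution is thus optimal. ∎

### A.3 Proof of Lemma 3

Let $k$ be an outage at $A$, and let $g\ne k$ be a generator at $A$. Implicit differentiation gives
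$$\frac{\partial Q_k}{\partial p_g}=-h'(f_k)\,\psi_g'\,\frac{P_B'}{P_A'+P_B'},$$
evaluated at $\Delta^\circ$. The derivative in $p_k$ is zero. By (A.1) and (A.2), the derivative is $O^*(\eta)$ if $g\notin U_k$. It is $-\pi_k+O^*(\eta)$ if $k$ is idle and $g\in U_k$.

Now let $k$ be active. The swing is not in $U_k$, and $y_\mu=0$ on the target box. Define functions $s(z)$ and $\pi(z)$ by
$$
N_ks+F(s)=N_ks_k+F(s_k)+z,\qquad \pi(z)=\frac{N_k^B+\chi_kF'(s(z))}{N_k+F'(s(z))}.
$$
By (A.3), $t_\mu-\Delta^\circ=s(\xi\ell_k(x))+O^*(\eta)$. Since $s'=1/(N_k+F'(s))$, differentiation gives
$$\pi(0)=\pi_k,\qquad \pi'(0)=-\kappa_k(s_k),\qquad \pi''=O(1).$$
Hence, for a carrier $g\in U_k$,
$$
\frac{\partial Q_k}{\partial p_g}=-\pi(\xi\ell_k(x))+O^*(\eta)=-\pi_k+\xi\kappa_k(s_k)\ell_k(x)+O^*(\gamma^4).
$$

Average over $k$ and add (4.4). The terms $\pi_k$ cancel. The sum of $\kappa_k(s_k)\ell_k$ over active $k$ with $g\in U_k$ is the derivative in $x_g$ of $\frac12\sum_k\kappa_k(s_k)\ell_k^2$. For probe $e\ge1$, we have $\kappa_k(s_k)=\gamma a_e+O(\eta)$. This gives the claim, since $\gamma^4=\xi\gamma^2$. ∎

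### A.4 Proof of Theorem 4

The size bounds follow from the construction, since $\omega\le(6n+5)L+1$. Every transcendental quantity is needed to only $O(\log(n/\tau))$ bits. Put $\underline\kappa=1/(4|\mathcal G|^3)$.

**1. Reduction to the target box.** For $x\in\mathcal B$, let $p(x)$ be the dispatch in the target box with carrier deviations $\xi x$ and with $\sum_gy_g=0$.

Take any dispatch $p$. Lowering each coordinate into its target interval does not increase $J$, because the slope $3|\mathcal G|$ exceeds the Lipschitz constant of $Q_0+\Phi$. Next, move the swing to its balancing value. This does not increase $J$ either: $Q_0$ falls at rate $1$, while the remaining terms have slope in $(0,1)$ by Lemma 3. Neither operation changes $u(p)$.

**2. Objective values.** Integrate Lemma 3 from $\hat p=p(0)$ to $p(x)$. The terms $1/2$ cancel, and all deviations are $O^*(\xi)$. Thus
$$J(p(x))=J(\hat p)+\frac{\xi^2}{|\mathcal K|}\big(H(x)+O^*(\gamma^2)\big).$$
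By Lemma 1, $H(X(u))=\gamma\varphi(u)$. For any $x\in\mathcal B$ with inputs $u$, the same lemma gives
$$H(x)\ge\gamma\varphi(u)+\tfrac12\underline\kappa\rho^2-O^*(\gamma\rho)\ge\gamma\varphi(u)-O^*(\gamma^2).$$
The error in (a) is therefore $\sigma\,O^*(\gamma)$, which is at most $\sigma\tau$.

**3. Stationary dispatches are balanced.** Let $p$ be $\delta$-stationary, and apply the sum rule for Clarke subgradients. If some $y_g$ lay to the right of its target interval, the corresponding component would be at least $3|\mathcal G|-2>\delta$. So $p$ is in the target box.

There, a subgradient of $Q_0$ has all components equal to one number $\zeta\in\partial|\cdot|(\sum_gy_g)$. Consider the swing's component, using Lemma 3.

- If $\sum_gy_g>0$, then $\zeta=1$ and the swing deviation exceeds $-1/2$. The component is at least $1$.
- If $\sum_gy_g<0$, then $\zeta=-1$ and the swing deviation is below $1/2$. The component is at most $-1/4$.

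Both cases are impossible. So the dispatch is balanced, the swing is interior to its target interval, and
$$\zeta=-\frac12+\frac{\xi}{|\mathcal K|}O^*(\gamma^2).$$

For a carrier, a cost subgradient plus a normal vector equals $\lambda_g$ plus a vector normal to the target interval. Lemma 3 thus provides a vector $\mathbf n$, normal to $\mathcal B$ at $x$, with
$$\|\nabla H(x)+\mathbf n\|_\infty=O^*(\gamma^2). \tag{A.4}$$

**4. Elimination of the auxiliary variables.** Take the inner product of $\nabla H(x)+\mathbf n$ with $x-X(u)$. The normal term is nonnegative, and the residual part of $H$ contributes $\sum_k\kappa_k(0)r_k^2$. By Lemma 1 and (A.4), $\underline\kappa\rho^2\le O^*(\gamma\rho)$. Hence $\rho=O^*(\gamma)$. It follows that $|x_j|<7m$ and $\mathbf n_j=0$ for all $j>m$.

Now take the inner product with $X(e_i)$, where $e_i$ is the $i$th unit vector. All residual forms vanish on $X(e_i)$. Also $Z_e(X(e_i))=z_e(e_i)$ and $Z_e(x)=z_e(u)+O^*(\gamma)$. We obtain
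$$|\gamma\,\partial_i\varphi(u)+\mathbf n_i|=O^*(\gamma^2)\qquad(i\le m).$$
Dividing by $\gamma$ proves (b). ∎

### A.5 Proof of Corollary 5

(a) For a graph $(V,E)$ with $m$ vertices and independence number $\alpha$, put
$$\varphi(u)=\frac1m\Big(\sum_{ij\in E}u_iu_j-\sum_iu_i\Big).$$
This has the form (4.1) with $T=m+|E|$. It is multilinear, so its minimum is attained at the indicator vector of a vertex set. Deleting an endpoint of an edge inside that set does not increase $\varphi$. Hence $\min\varphi=-\alpha/m$.

Take $\tau=1/(10m)$. By Theorem 4(a), a $\sigma\tau$-optimal dispatch has $\varphi(u(p))\le\min\varphi+3\tau$, which determines $\alpha$. Here $n=O(m+|E|)$, $\omega=\Theta(n\log n)$ and $M=n^{O(1)}$. Either stated running time would be $2^{o(n)}$.

(b) Scale the quadratic to the form (4.1), scale its tolerance accordingly, and apply Theorem 4(b).

(c) Take $\varphi=\frac12\sum_i(u_i-u_i^2)$ and $\tau=1/20$, so that $\omega=\Theta(m\log m)$. Then $\varphi$ vanishes at the vertices of the cube, and $\varphi\ge1/8$ whenever some $u_i=1/2$.

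For each vertex $u^*$, minimize $J$ over the dispatches with $\|u(p)-u^*\|_\infty\le1/2$. By Theorem 4(a), a minimizer has no $u_i(p)$ equal to $1/2$. It is therefore a local minimizer of $J$, and different vertices give different minimizers. ∎

### A.6 Proof of Theorem 6

In this proof, $\eta=M^{-C}$ for a large constant $C$, and $O^*$ hides fixed powers of $M$. We may assume that $M$ is an integer.

**1. Partition of the response axis.** Put $\Gamma=\max_gw_g+\epsilon\lceil1+\ln(1/\eta)\rceil$. By (2.2), for every admissible $p_g$, the response is within $\epsilon\eta$ of a constant on each of the regions $\alpha_g\Delta\ge\Gamma$ and $\alpha_g\Delta\le-\Gamma$. At a cost of $O^*(\eta)$, we may therefore restrict each $\Delta_k$ to $[-\Gamma M,\Gamma M]$.

Cover this range by the central interval $|\Delta|\le\epsilon/(2M)$ and by $O(\log M)$ blocks of the form $\pm[a,2a]$. Divide each block into $\lceil\Gamma/\epsilon\rceil$ equal intervals. There are $O((\omega+\log M)\log M)$ intervals in total. For each interval $I$ and generator $g$, either $|\alpha_g\Delta|\ge\Gamma$ throughout $I$, or $\alpha_g|I|\le\epsilon$.

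**2. Signatures.** In the first case, a constant approximates the response on $I$. In the second case, parametrize $I$ by $s\in[-1,1]$. Each nonconstant term of (2.2) becomes $\pm\epsilon F_1(a-bs)$ with $a$ real and $|b|\le1/2$.

The function $F_1'(z)=1/(1+e^{-z})$ is holomorphic and has modulus at most $1$ for $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimate on $|s|\le3$, the Taylor coefficient of order $j\ge1$ is $O(\epsilon3^{-j})$.

In both cases, we can thus compute a polynomial of degree $O(\log M)$ that is within $O^*(\eta)$ of the response on $I$. Its coefficients can be taken to be multiples of $\eta$ of size $O^*(1)$.

Let $\operatorname{sig}_g(p_g)$ list these coefficients for all intervals, together with $p_g$ rounded to a multiple of $\eta$. We place this list in a block belonging to the bus of $g$, with zeros in the blocks of the other buses. The dimension is
$$d=O(|\mathcal I|(\omega+\log M)\log^2M).$$
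All partial sums of signatures lie in an explicit set of size $M^{O(d)}$.

**3. Grids.** Round the dispatch, the angles modulo $2\pi$, and the $\Delta_k$ to grids of mesh at most $\eta$ in their ranges. Round the voltages at each bus downward to one such grid that contains the limits.

This rounding preserves the relations $v_{ik}\le v_{i0}$ and $v_{ik}\ge v_{i0}$, so the reactive outputs remain admissible. By Lipschitz continuity, the objective changes by $O^*(\eta)$. For fixed voltages, the admissible total reactive output at a bus is an interval. Its best value is the point nearest to the reactive demand at that bus.

**4. Dynamic programming.** Fix grid voltages $v_0$ and a candidate total signature $\Sigma$. Up to $O^*(\eta)$, the active outputs at the buses are determined by $\Sigma$ in the base case and after a branch outage. After the outage of generator $g$, they are determined by $\Sigma-\operatorname{sig}_g(p_g)$.

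Using these approximate outputs, compute the least penalty of each state by enumerating its $M^{O(|\mathcal I|)}$ grid points. The approximate objective then has the form
$$\text{constant}+\sum_g\phi_g(p_g),$$
where $\phi_g$ consists of $c_g$ and the weighted penalties of the outages of $g$. Minimize it subject to $\sum_g\operatorname{sig}_g(p_g)=\Sigma$. To do so, process the generators in turn and keep the least cost for each partial sum.

For every grid solution with total signature $\Sigma$, the true and approximate objectives differ by $O^*(\eta)$. The best dispatch over all $(v_0,\Sigma)$ is therefore $\delta$-optimal when $C$ is large. The total time is $M^{O(d+|\mathcal I|)}$. ∎

### A.7 Proof of Theorem 7

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer 1978). It asks for $u\in\{0,1\}^m$ satisfying given equations $u_a+u_b+u_c=1$. Apply Lemma 1 with one test for each clause sum and one for each input. Use the parameters of Section 4.1 with $\tau=1/2$.

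**Part (a).** Modify the instance of Section 4.1 as follows.

- Use $F=F_0$ and $s_k=0$ throughout.
- Give each clause probe its marker at $A$ and a threshold $\beta_k=1$. Give each input probe its marker at $B$ and a threshold $\beta_k=1/2$. All other outages have $\beta_k=0$. Add $\xi\beta_k$ to $\hat p_k$.
- Use $W=200mG_0$ copies of the reserve, where $G_0$ is the number of other generators.

The penalty formulas of Lemma 2 hold with the same proof, and (A.2) is now exact. On the target box, put $z=\xi(\ell_k-\beta_k)$ and $s=t_\mu-\Delta^\circ$ for an active outage. The balance equation and the flow are
$$N_ks+F_0(s)=z,\qquad f_k=\text{constant}-N_k^Bs-\chi_kF_0(s).$$
Solving separately for $z\ge0$ and $z\le0$ gives $f_k=\text{constant}-\bar\pi_kz+\bar\kappa_k|z|$, where
$$
\bar\pi_k=\frac12\Big(\frac{N_k^B}{N_k}+\frac{N_k^B+\chi_k}{N_k+1}\Big),\qquad
\bar\kappa_k=\frac{N_k^B-\chi_kN_k}{2N_k(N_k+1)}.
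$$
For idle outages at $A$, the flow is affine, with slope $-\pi_k$ in the output of each survivor at $A$.

In (4.4), put $l=0$ and use $\bar\pi_k$ for the active outages. The cost plus $\Phi$ has slope $1/2+O^*(\eta)$ in the swing, so Step 1 of Section A.4 still applies. By (A.1),
$$J(p(x))=\text{constant}+\frac{\xi}{|\mathcal K|}\big(H_0(x)+O^*(\gamma^2)\big),$$
where, summing over the active outages,
$$H_0=\sum_{\chi_k=0}\bar\kappa_k|\ell_k-\beta_k|+\sum_{\chi_k=1}|\bar\kappa_k|\Big(\frac12-\Big|\ell_k-\frac12\Big|\Big).$$

We have $N_k^B\ge W$, $N_k+1\le2W$ and $1\le N_k-N_k^B\le G_0$. Therefore
$$
\bar\kappa_k\ge\frac1{8W}\quad(\chi_k=0),\qquad
\frac1{8W^2}\le|\bar\kappa_k|\le\frac1{400mW}\quad(\chi_k=1).
$$
By Lemma 1, replacing $\ell_k$ by $u_i$ in the $m$ input terms changes $H_0$ by at most $15\rho/(400W)\le\rho/(16W)$. Hence, on $\mathcal B$,
$$
H_0(x)\ge\frac{\rho}{16W}+\frac1{8W}\sum_{\text{clauses }e}|Z_e-1|+\frac1{8W^2}\sum_i\min\{u_i,1-u_i\}.
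$$

If $u^*$ is a satisfying assignment, then $H_0(X(u^*))=0$. Every $(\gamma^4/|\mathcal K|)$-optimal dispatch then yields some $x\in\mathcal B$ with $H_0(x)=O^*(\gamma^2)$. By the last inequality and Lemma 1, each input is within $1/10$ of $\{0,1\}$, and each clause sum is within $1/10$ of $1$. Rounding $u(p)$ thus gives a satisfying assignment whenever one exists.

**Part (b).**

**1. Generators at $A$.** Take a triangle $A,B,C$ with all load at $A$. At $A$, place the swing, the carriers and the probes of Section 4.1, with limits defined as there. Move the probes to position $1$.

The contingencies are the active outages of part (a). An outage that was assigned a marker in position $\nu$ has $\hat\Delta_k=(3n+3+\nu)L$. The markers and reserves themselves are absent. Put $\beta_k=1$ for clause probes and $\beta_k=0$ otherwise.

**2. Generators at $B$ and $C$.** A *tooth* on an interval $(a,b)$ consists of four generators. Two are at $B$, with headroom $(a+b)/2$ and nominal output $2$. Two are at $C$, with headrooms $a$ and $b$ and nominal output $1$. Their lower limits equal their nominal outputs. For $\Delta\ge0$, the tooth's response at $B$ minus its response at $C$ is
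$$2\min\{\tfrac{a+b}2,\Delta\}-\min\{a,\Delta\}-\min\{b,\Delta\}=\operatorname{dist}\big(\Delta,\mathbb R\setminus(a,b)\big).$$

For each distinct value $t=\hat\Delta_k$ that does not belong to an input probe, put teeth on $(t-4,t)$ and $(t,t+4)$. For an input probe $k$, put teeth on $(t-4,t-d_k)$, $(t-d_k,t)$ and $(t,t+4)$.

To define $d_k$, let $N$ count the generators with headroom at least $t$. This count does not depend on the values $d_{k'}\in(0,1)$. Let $d_k$ be $\xi/(N+1)$ rounded to a multiple of $\eta^2$. With $\Theta_k(\Delta)=\sum_{g\ne k}\min\{t_g,\Delta\}$, we obtain
$$\Theta_k(t)-\Theta_k(t-d_k)=(N+1)d_k\in[\xi-\eta,\xi+\eta]. \tag{A.5}$$

Let $V(\Delta)$ be the distance from $\Delta$ to the complement of the union of all tooth intervals. For contingencies, set $\hat p_k=\Theta_k(\hat\Delta_k)+\xi\beta_k$. The remaining generators at $A$ have nominal output $2$. The load is $D=\sum_g\hat p_g$.

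**3. Lines.** Every line has susceptance $-Y$, with $Y=\lceil D^2/\eta\rceil$. Consider net injections $P_i$ that sum to zero and satisfy $|P_i|\le D$.

Suppose all apparent flows are at most $D$. Then the angle differences, reduced modulo $2\pi$, are $O(D/Y)$, so they sum to zero around the triangle. The active flows around the triangle therefore sum to $O(D^3/Y^2)$. By flow conservation, the flow from $i$ to $j$ is $(P_i-P_j)/3+O(D^3/Y^2)$.

Conversely, such an AC solution always exists. Add a circulation to the flows $(P_i-P_j)/3$, and apply the intermediate value theorem to the sum of the three arcsines. In both directions, the apparent flows are within $\eta$ of $|P_i-P_j|/3$.

In the base case, rate each line at $2\eta$ above its nominal value of $|P_i-P_j|/3$. In contingencies, line $BC$ keeps this rating, and the other two lines have rating $D$.

**4. A penalty-free dispatch gives an assignment.** The nominal flows from $B$ and $C$ to $A$ are positive. The base-case ratings therefore force the nonnegative deviations at $B$ and $C$ to sum to at most $4\eta$. Base-case balance and the lower limits give $\|y\|_1\le3$.

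Carrier $n$ survives every contingency, so $\Theta_k$ has slope at least $1$ on $[0,\hat\Delta_k+L]$. The balancing value $\Delta$ thus satisfies $|\Delta-\hat\Delta_k|\le3+\xi\le7/2$. In this range the swing and the probes are saturated, and the unsaturated carriers are exactly those in $\ell_k$. With $x_j=y_j/\xi$, balance reads
$$\Theta_k(\hat\Delta_k)-\Theta_k(\Delta)=\xi(\ell_k(x)-\beta_k)+O(\eta). \tag{A.6}$$

The nominal flow from $B$ to $C$ is positive, and the contingency adds $V(\Delta)/3+O(\eta)$ to it. The rating forces $V(\Delta)=O(\eta)$. So $\Delta$ is within $O(\eta)$ of $\hat\Delta_k$ or, for an input probe, of $\hat\Delta_k-d_k$.

By (A.5) and (A.6), up to $O^*(\gamma^2)$, all residuals vanish, all clause tests equal $1$, and all input tests lie in $\{0,1\}$. By Lemma 1, rounding the inputs gives a satisfying assignment.

**5. An assignment gives a penalty-free dispatch.** For a satisfying assignment $u$, use the dispatch $p(X(u))$. Its base-case injections are nominal, and (A.6) holds without error.

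In each contingency, the balancing value equals $\hat\Delta_k$, except for an input probe with $u_i=1$. There it is within $\eta$ of $\hat\Delta_k-d_k$, by (A.5). In all cases $V(\Delta)\le\eta$. Step 3 then gives an AC solution within all ratings.

In both parts, the number of generators and all numerators and denominators are polynomial in $n$. ∎
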